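# On the power of persistent entropy and the limits of tests based on persistence barcodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent entropy is widely used as a test statistic for point clouds. We determine how small a departure from uniformity it can detect. Take $n$ independent points in a convex body of $\mathbb R^d$, $d\in\{2,3\}$, with density $1+\varepsilon g$, where $g$ is Lipschitz. We find the asymptotic power of the persistent entropy of the Vietoris–Rips barcode in any fixed degree. Its detection threshold is $\varepsilon\asymp n^{-1/4}$, while that of the points themselves is $n^{-1/2}$. We then show that keeping a discretized barcode instead of one number cannot improve this rate. If the barcodes in finitely many degrees are read on a fixed finite grid, in units of $n^{-1/d}$ and dilated by a random factor, then their laws under the two hypotheses merge in total variation whenever $\varepsilon=o(n^{-1/4})$. In the plane, the same barrier holds at every positive Lipschitz density, for perturbations that preserve the mass of its superlevel sets.

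## 1 Introduction

Topological data analysis is often used to decide whether datasets come from the same source. A common procedure is the following:

1. Compute the Vietoris–Rips barcode of each point cloud.
2. Summarize the barcode by a number or a function.
3. Pass the summary to a statistical test or a classifier.

Persistent entropy [5, 18] is a standard choice for the second step. Atienza, Gonzalez-Diaz and Soriano-Trigueros [1] proved that it is stable, and used it in a Mann–Whitney test to separate normal from uniform point clouds. Since one number may discard too much, they also introduced two entropy-based summary functions. Stability, however, does not say which differences a summary can detect, nor whether a richer summary detects smaller ones.

The main objective of this paper is to answer these two questions for the problem of testing uniformity. Consider $n$ independent points with density $1+\varepsilon g$ on a convex body of volume one in $\mathbb R^d$, $d\in\{2,3\}$.

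- For Lipschitz $g$ and $\varepsilon$ of order $n^{-1/4}$, persistent entropy has Gaussian fluctuations of order $n^{-1/2}$, and the perturbation lowers it by $\varepsilon^2\|g\|_2^2/(2d^2)$. This gives its asymptotic power (Theorem 3.10 and Corollary 3.11).
- For bounded $g$ and $\varepsilon=o(n^{-1/4})$, no test has nontrivial power if it reads finitely many barcodes on a fixed finite grid, measured in units of $n^{-1/d}$ and dilated by a random factor (Theorem 4.5 and Corollary 4.6). This covers any summary function computed from these discretized barcodes, followed by any classifier.

So the points reveal the perturbation once $n\gg\varepsilon^{-2}$, discretized barcodes need $n$ of order at least $\varepsilon^{-4}$, and persistent entropy already works at that order. Theorem 4.5 also treats non-uniform densities and higher dimensions, at rates that depend on the dimension.

Limit theorems for persistent Betti numbers were proved in [12, 14], and tests based on topological summaries were developed in [3, 8]. Families of densities with the same limiting Betti numbers were studied in [21]. Minimax rates are known in a different regime, where the number of independent diagrams grows [11]. The closest work to ours is the law of large numbers of Divol and Polonik [7]. For a density $f$ on a cube, bounded above and below, it implies that persistent entropy equals
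$$\log n+\text{constant}-\mathrm{KL}(f^*\,\|\,f)+o(1),\qquad f^*\propto f^{1-1/d}.$$
This suggests a signal of order $\varepsilon^2$, but gives no control at the required precision $n^{-1/2}$. The exponent $1/4$ is classical for tests based on spacings on the line [6, 19]; see also [2] for nearest-neighbour statistics. To our knowledge, neither the local power of persistent entropy nor a barrier of this kind for barcodes in dimension $d\ge2$ was known.

The difficulty is that barcodes are not local. Near a percolation threshold, the effect of adding a point depends on points far away. We bound this effect between a free and a wired version, and show that the two differ little on average over the scale. The idea comes from the comparison of boundary conditions in the random-cluster model [10]; related quantitative arguments for spanning trees appear in [4]. We also use the block method of Trinh [20], de-Poissonization as in [17], and smoothing by isolated clusters as in [16].

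The paper is organized as follows. Section 2 contains the background. The power of persistent entropy is computed in Section 3. Section 4 proves the barrier for discretized barcodes. Conclusions and open questions are given in Section 5.

## 2 Background

We use reduced homology over a fixed field, so all intervals are finite. This amounts to removing the infinite interval in degree $0$.

**Definition 2.1 (barcodes).** For a finite set $X\subset\mathbb R^d$, let $Rips(X,t)$ be the complex of subsets of diameter at most $t$, and let $A_k(X)$ be the barcode of this filtration in degree $k$. For $s\le u$, the *persistent Betti number* $\beta_k^{s,u}(X)$ is the rank of $\tilde H_k(Rips(X,s))\to\tilde H_k(Rips(X,u))$. It counts the intervals $[x,y)$ of $A_k(X)$ with $x\le s$ and $y>u$.

**Definition 2.2 (persistent entropy).** Let $\ell_i$ be the lengths of the intervals of $A_k(X)$. Put $L=\sum\ell_i$, $S=\sum\ell_i\log\ell_i$ and $V=(L,S)$, with natural logarithms. The *persistent entropy* is
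$$E(X)=-\sum_i\frac{\ell_i}{L}\log\frac{\ell_i}{L}=\log L-\frac SL,$$
with $E(X)=0$ for the empty barcode.

Persistent entropy is invariant under dilations of $X$. Viewing $V$ as a column vector, we have
$$V(X)=T_\lambda V(\lambda^{1/d}X),\qquad T_\lambda=e^{G\log\lambda},\qquad G=-\frac1d\begin{pmatrix}1&0\\1&1\end{pmatrix}.\tag{1}$$

**Notation 2.3.** Throughout, $d\ge2$, $\Omega\subset\mathbb R^d$ is a compact convex set of volume $1$, and $\Omega_n=n^{1/d}\Omega$.

- $X_m^f$ consists of the first $m$ points of an independent sequence with density $f$ on $\Omega$, multiplied by $n^{1/d}$.
- $P^h$ is the Poisson process on $\Omega_n$ with intensity $h(n^{-1/d}\,\cdot)$, and $P_\lambda$ is the Poisson process on $\mathbb R^d$ with constant intensity $\lambda$. If $N$ is an independent Poisson variable of mean $n$, then $X_N^f$ has the law of $P^f$.
- $D_xF(X)=F(X\cup\{x\})-F(X)$ is the *cost* of adding the point $x$.
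- $B(x,R)$ and $\bar B(x,R)$ are the open and closed balls, and $B_R=B(0,R)$.
- $\mathrm{TV}$ is the total variation distance between laws.
- $\tilde O(a)$ is a quantity bounded by $Ca(\log n)^C$. Constants never depend on $n$.

We need the following standard facts.

**Theorem 2.4 ([15, Chapters 4, 18, 19]).** *Let $P$ be a Poisson process with intensity measure $\pi$, and let $F(P)$ be square integrable.*

*(a) $\operatorname{Var}F=\sum_{q\ge1}\frac1{q!}\|\mathbb ED^qF\|^2_{L^2(\pi^q)}$, where $D^q$ denotes iterated costs.*

*(b) $\operatorname{Var}F\le\int\mathbb E(D_xF)^2\,d\pi(x)$.*

*(c) $\mathbb E\sum_{x\in P}H(x,P\setminus\{x\})=\int\mathbb EH(x,P)\,d\pi(x)$ for integrable $H$.*

*(d) Suppose $\pi$ has density $h+t\varphi\ge0$ on a bounded set, with $h$ and $\varphi$ bounded, and $F$ grows polynomially in the number of points. Then $\frac{d}{dt}\mathbb EF=\int\varphi(x)\,\mathbb ED_xF\,dx$.*

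We also use the Efron–Stein inequality [9]. If $H_m$ is a symmetric function of the first $m$ terms of an i.i.d. sequence, then $\operatorname{Var}H_n\le n\,\mathbb E(H_n-H_{n-1})^2$.

## 3 Power of persistent entropy

We first show that the cost of adding a point depends little on distant points. We then deduce the mean and the fluctuations of $V$, and finally those of $E$.

### 3.1 Preliminary lemmas

Let $C_j(X,t)$ and $B_j(X,t)$ be the spaces of $j$-chains and $j$-boundaries of $Rips(X,t)$. We regard them inside the vector space whose basis is the set of all $j$-simplices with vertices in $\mathbb R^d$.

**Definition 3.1 (rank functional).** A *rank functional* with scales $s\le u$ is a function $\rho(X)=\dim\mathcal W(X)$, where $\mathcal W(X)$ is either $C_j(X,s)+B_j(X,u)$ or $B_j(X,u)$, for some $j\ge0$. We write $\rho^\theta(X)=\rho(X/\theta)$. This is the same functional with scales $\theta s\le\theta u$.

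The space $\mathcal W(X)$ is spanned by *generators*. Each is a simplex of $X$ of diameter at most $u$, or the boundary of one.

**Lemma 3.2.** *If $X\neq\emptyset$, then*
$$\beta_k^{s,u}(X)=\dim\big(C_k(X,s)+B_k(X,u)\big)-\dim B_k(X,u)-\dim B_{k-1}(X,s),$$
*where the last dimension is $1$ if $k=0$.*

*Proof.* The space of $k$-cycles at scale $s$ has dimension $\dim C_k(X,s)-\dim B_{k-1}(X,s)$. Those that bound at scale $u$ form the space $C_k(X,s)\cap B_k(X,u)$. Subtract, and use the formula for the dimension of a sum. ∎

For an open ball $Q$, let $\mathcal N_Q$ be spanned by all $j$-simplices having a vertex within distance $u$ of $\mathbb R^d\setminus Q$. The *free* and *wired* versions of $\rho$ are
$$\rho_Q(X)=\dim\mathcal W(X\cap Q),\qquad\rho_Q^*(X)=\dim\big((\mathcal W(X\cap Q)+\mathcal N_Q)/\mathcal N_Q\big).$$

**Lemma 3.3.** *Let $x\in Q$ be a point outside the sets considered.*

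*(a) We have $0\le D_x\rho^*_Q(X)\le D_x\rho_Q(X)$. These costs and $D_x\rho(X)$ are at most $(1+|X\cap\bar B(x,u)|)^{j+1}$.*

*(b) If $\bar B(x,u)\subset Q\subset Q'$, then $D_x\rho^*_Q\le D_x\rho^*_{Q'}\le D_x\rho_{Q'}\le D_x\rho_Q$.*

*(c) Let $\bar B(x,u)\subset Q$ and let $X$ be finite. If $X^-\cap Q\subset X\cap Q\subset X^+\cap Q$, and $X^-$ and $X^+$ agree on $\bar B(x,u)$, then*
$$D_x\rho^*_Q(X^+)\le D_x\rho(X)\le D_x\rho_Q(X^-).$$

*Proof.* Let $\mathcal Y$ be the span of the new generators created by adding $x$. Each cost has the form $\dim((\mathcal Y+\mathcal V)/\mathcal V)$, which can only decrease when the subspace $\mathcal V$ grows. This, together with a count of the new generators, proves (a).

In (b) and (c) the space $\mathcal Y$ is the same for all the costs. A generator coming from a simplex with a vertex outside $Q$ belongs to $\mathcal N_Q$. Hence
$$\mathcal W(X\cap Q)\subset\mathcal W(X\cap Q')\subset\mathcal W(X\cap Q')+\mathcal N_{Q'}\subset\mathcal W(X\cap Q)+\mathcal N_Q,$$
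$$\mathcal W(X^-\cap Q)\subset\mathcal W(X)\subset\mathcal W(X^+\cap Q)+\mathcal N_Q.$$
These inclusions give (b) and (c). ∎

For $R>u$, define the *gap* and the *limiting mean cost*
$$\gamma_\rho(\lambda,R)=\mathbb E\big[D_0\rho_{B_R}(P_\lambda)-D_0\rho^*_{B_R}(P_\lambda)\big],\qquad\mu_\rho(\lambda)=\lim_{R\to\infty}\mathbb ED_0\rho_{B_R}(P_\lambda).$$
By Lemma 3.3, the gap is nonincreasing in $R$ and the limit exists. The limit lies between the wired and free mean costs, and is locally bounded in $\lambda$. The next estimate is used in both main theorems.

**Lemma 3.4.** *Let $U\ge1$, $u\le U$ and $R\ge16U$. Uniformly for $\lambda$ in a compact subset of $(0,\infty)$,*
$$\int_1^2\gamma_{\rho^\theta}(\lambda,R)\,d\theta\le\frac{CU^C}{R}.$$

*Proof.* By scaling, $\gamma_{\rho^\theta}(\lambda,R)=\gamma_\rho(\lambda\theta^d,R/\theta)\le\gamma_\rho(\lambda\theta^d,R/2)$. So it suffices to bound the integral of $\gamma_\rho(\cdot,R/2)$ over a compact interval.

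Put $Q=B_{R/4}$ and $h(\lambda)=\mathbb E(\rho_Q-\rho_Q^*)(P_\lambda)$. The difference $\rho_Q-\rho_Q^*$ equals $\dim(\mathcal W(X\cap Q)\cap\mathcal N_Q)$. It is at most the number of $j$-simplices of $Rips(X\cap Q,u)$ with a vertex within distance $u$ of $\partial Q$. Thus $0\le h\le CU^CR^{d-1}$. By Theorem 2.4(d),
$$h'(\lambda)=\int_Q\mathbb E\big[D_x\rho_Q(P_\lambda)-D_x\rho_Q^*(P_\lambda)\big]dx.$$
The integrand is nonnegative. For $|x|<R/8$ we have $\bar B(x,u)\subset Q\subset B(x,R/2)$, so by Lemma 3.3(b) it is at least $\gamma_\rho(\lambda,R/2)$. Therefore $h'(\lambda)\ge cR^d\gamma_\rho(\lambda,R/2)$. Integrating in $\lambda$ concludes the proof. ∎

### 3.2 The cost of adding a point

In the rest of this section $k$ is fixed, $U=(\log n)^2$ and $\eta=n^{-2k-5}$.

**Definition 3.5 (tame sets).** Let $\Omega'$ be a convex set of diameter $O(n^{1/d})$. A random finite set $X\subset\Omega'$ is *tame* in $\Omega'$ if, for every $p$, we have $\mathbb E|X|^p=O(n^p)$ and the following *good event* has probability $1-O(n^{-p})$: each point of $\Omega'$ is within distance $U/8$ of $X$, and each unit ball contains at most $U$ points of $X$.

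Suppose $\Omega'$ is a dilate of $\Omega$, a cube or a ball, of diameter at least $U$. Poisson processes and independent samples with intensity between two positive constants are then tame, also after adding a point. This follows from Chernoff bounds and a union bound over a net.

Let $\nu_L$ be the measure $ds$ on the diagonal $\{0\le s=u\le U\}$, and put
$$\nu_S=(1+\log\eta)\,\nu_L+\mathbf 1\{0\le s,\ s+\eta\le u\le U\}\frac{ds\,du}{u-s}.$$
Both measures have total variation $\tilde O(1)$.

**Lemma 3.6.** *Suppose each point of the convex set $\Omega'\supset X$ is within distance $U/8$ of $X$. Then no interval of $A_k(X)$ ends after $U$, and for $F\in\{L,S\}$,*
$$\Big|F(X)-\int\beta_k^{s,u}(X)\,d\nu_F(s,u)\Big|\le\eta|X|^{k+1}.$$

*Proof.* The first claim uses a standard argument, in the spirit of [13]. Add the edges one at a time by increasing length. Let $xy$ have length $r>U$, and choose $z\in X$ within distance $r/8$ of its midpoint. Any point within distance $r$ of both $x$ and $y$ is within $\sqrt3\,r/2$ of the midpoint, hence at distance less than $r$ from $z$. So the link of the new edge is a cone with apex $z$, and adding the edge does not change the homotopy type. The last complex is a simplex. Thus $Rips(X,t)$ is contractible for $t\ge U$.

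For the second claim, note that $\int_0^\infty\beta_k^{s,s+t}ds=\sum_i(\ell_i-t)_+$ for $t\ge0$. Direct integration gives, for $\ell>0$,
$$\Big|\ell\log\ell-(1+\log\eta)\ell-\int_\eta^\infty(\ell-t)_+\frac{dt}t\Big|\le\eta.$$
Finally, there are at most $|X|^{k+1}$ intervals. ∎

Let $X$ be tame and $x\in\Omega'$. By Lemmas 3.2, 3.3(a) and 3.6, $D_xV(X)=\tilde O(1)+O(\eta|X|^{k+1})$ on the good event, where $|X|=\tilde O(n)$. Off that event, $|V|$ is polynomially bounded in $n$ and $|X|$. Hence, for every $p$,
$$\mathbb E|D_xV(X)|^p=\tilde O(1).\tag{2}$$

**Proposition 3.7 (stabilization).** *There is a random vector $\Delta$, determined by $P_1$ and with all moments finite, with the following property. Let $X$ be tame in $\Omega'\supset B_R$, and suppose that $X$ agrees with $P_1$ on $B_R$ outside an event of probability $q$. Then, for every $p\ge1$,*
$$\mathbb E|D_0V(X)-\Delta|^p=\tilde O\big(\min(1,1/R)+\sqrt q\big).$$

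*Proof.* We first compare two such sets $X$ and $X'$, with $R\ge16U$. Suppose both good events hold and both sets agree with $P_1$ on $B_R$. By Lemma 3.3(c), the costs of a rank functional for $X$ and for $X'$ both lie between its wired and free costs for $P_1$. By Lemmas 3.2 and 3.6, the contribution of this event to $\mathbb E|D_0F(X)-D_0F(X')|$ is at most $O(1/n)$ plus three terms of the form
$$\int\gamma_{\rho_{s,u}}(1,R)\,d|\nu_F|(s,u),$$
where $\rho_{s,u}$ is one of the rank functionals in Lemma 3.2.

The measures $ds$ and $ds\,du/(u-s)$ are multiplied by $\theta$ under the substitution $(s,u)=\theta(s',u')$. So, for each $\theta\in[1,2]$, this integral is at most
$$C\log n\int\gamma_{\rho^\theta_{s',u'}}(1,R)\,d\nu'(s',u').$$
Here $\nu'$ is the sum of $\nu_L$ and the measure $ds\,du/(u-s)$ on $\{0\le s,\ s+\eta/2\le u\le U\}$. Averaging over $\theta$ and applying Lemma 3.4 gives $\tilde O(1/R)$.

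On this event the difference of costs is $\tilde O(1)$, so the same bound holds for its $p$-th moment. The complementary event is handled by (2) and the Cauchy–Schwarz inequality. Thus
$$\mathbb E|D_0V(X)-D_0V(X')|^p=\tilde O(1/R+\sqrt q).\tag{3}$$

Apply (3) to $P_1\cap B_{2^i}$ and $P_1\cap B_{2^{i+1}}$, with $n=2^{id}$. It shows that $D_0V(P_1\cap B_{2^i})$ converges in every $L^p$ to a vector $\Delta$, and that the $p$-th moment of the error is $O(i^C2^{-i})$. For $R\ge32U$, compare $X$ with $P_1\cap B_{2^i}$, where $R/2<2^i\le R$. For smaller $R$, the claim follows from (2). ∎

Put $\mu=\mathbb E\Delta$. Let $X$ be a Poisson process on $\Omega_n$ with intensity in $[1/2,2]$, equal to $\lambda$ on $B(x,R)\subset\Omega_n$. By translation and (1),
$$\mathbb ED_xV(X)=T_\lambda\mu+\tilde O(\min(1,1/R)).\tag{4}$$

### 3.3 Mean and fluctuations

Fix a nonzero Lipschitz function $g$ on $\Omega$ with $\int g=0$. Let $f=1+\varepsilon g$, where $\varepsilon=\varepsilon_n\ge0$ tends to $0$. Write $M(h)=\mathbb EV(P^h)$. Since $d\ge2$, the matrix $I+G$ is invertible, and we put $a=(I+G)^{-1}\mu$.

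**Proposition 3.8 (mean).** *We have $M(1)/n\to a$, and the first coordinate of $a$ is positive. Moreover,*
$$\frac{M(f)-M(1)}n=\frac{\varepsilon^2}2\|g\|_2^2\,G\mu+O(\varepsilon^3)+\tilde O(\varepsilon n^{-1/d}).$$

The factor $\varepsilon$ in the last term is essential, because $n^{-1/d}$ is not small compared with $n^{-1/2}$.

*Proof.* The function $v(\lambda)=\lambda T_\lambda a$ satisfies $v'(\lambda)=T_\lambda\mu$ and $v''(1)=G\mu$. We also use that the set of points of $\Omega$ within distance $t$ of $\partial\Omega$ has volume $O(t)$.

Let $\Psi(n)$ be the mean of $V$ for a Poisson process of intensity $n$ on $\Omega$, for real $n$. By (1), $\Psi(n)=T_nM(1)$. Theorem 2.4(d) and (4) give $\Psi'(n)=T_n(\mu+\tilde O(n^{-1/d}))$. Integrating, $\Psi(n)=v(n)+\tilde O(n^{1-2/d})$. Applying $T_n^{-1}$ gives $M(1)=na+\tilde O(n^{1-1/d})$.

For positivity, take the vertices of a regular $(2k+2)$-gon of diameter $1$ (two points if $k=0$). There is an interval of scales just below $1$ on which the Rips complex of any small perturbation of this set is the boundary of a cross-polytope, a $k$-sphere. The expected number of isolated copies of such perturbations in $P^1$ is at least $cn$. So $\mathbb EL\ge c'n$ for large $n$.

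For the last formula, put $\lambda_0=1-\varepsilon\|g\|_\infty$ and let $h$ be $f$ or $1$. Realize $P^h$ as the projection of a unit Poisson process lying under the graph of its intensity, and add the points in order of height. Theorem 2.4(c) gives
$$M(h)-M(\lambda_0)=n\int_\Omega\int_{\lambda_0}^{h(x)}\mathbb ED_{n^{1/d}x}V\big(P^{\min(h,\lambda)}\big)\,d\lambda\,dx.$$
The function $\min(h,\lambda)$ is constant on the ball around $x$ of radius
$$r=\min\Big(\operatorname{dist}(x,\partial\Omega),\ \frac{h(x)-\lambda}{\varepsilon\operatorname{Lip}(g)}\Big).$$
By (4), the integrand is $v'(\lambda)+\tilde O(\min(1,n^{-1/d}/r))$. The variable $\lambda$ ranges over an interval of length $O(\varepsilon)$, so the double integral of the error is $\tilde O(\varepsilon n^{-1/d})$. Subtracting the two identities,
$$\frac{M(f)-M(1)}n=\int_\Omega\big(v(f)-v(1)\big)+\tilde O(\varepsilon n^{-1/d}).$$
Expand $v$ at $1$ and use $\int g=0$. ∎

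**Proposition 3.9 (fluctuations).** *We have $\mathbb E|V(X_n^f)-M(f)|=\tilde O(\sqrt n)$. If $\varepsilon\le n^{-1/8}$, then*
$$\frac{V(X_n^f)-M(f)}{\sqrt n}\longrightarrow\mathcal N(0,\Sigma)$$
*in distribution, where $\Sigma$ depends only on $d$, $k$ and the field. If $w\cdot\mu\ne0$, then $w^T\Sigma w>0$.*

*Proof.* The first claim follows from (2), the Efron–Stein inequality and $\mathbb E|N-n|\le\sqrt n$. For the rest, put $V^\circ(X)=V(X)-|X|\mu$ and $R=n^{1/(100d)}$.

*Step 1: blocks.* Let $Q$ range over the cubes of a lattice of side $R$ that lie inside $\Omega_n$. Realize $P^f$ and $P_1$ from one unit Poisson process on $\mathbb R^d\times[0,\infty)$. We apply Theorem 2.4(b), for this process, to
$$Y=V^\circ(P^f)-\sum_QV^\circ(P_1\cap Q).$$
The added points that would belong to just one of $P^f$ and $P^1$, or to $P^f$ but to no cube, form a set of measure $O(n\varepsilon+Rn^{1-1/d})$. For them we use (2). For the remaining points $x\in Q$, the cost is $D_xV(P^f)-D_xV(P_1\cap Q)$. We apply Proposition 3.7 to both terms, with radius $\operatorname{dist}(x,\partial Q)$ and $q=O(\varepsilon R^d)$. This gives
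$$\operatorname{Var}(w\cdot Y)=\tilde O\Big(n\big(\varepsilon+Rn^{-1/d}+1/R+(\varepsilon R^d)^{1/2}\big)\Big)=o(n)\tag{5}$$
for every fixed $w$.

*Step 2: the Poisson limit.* Let $s(r)^2=r^{-d}\operatorname{Var}\big(w\cdot V^\circ(P_1\cap[0,r]^d)\big)$. By (2) and Theorem 2.4(b), $s(r)\le C(\log r)^C$. Repeat Step 1 with $\varepsilon=0$, blocks of side $r$, and a cube of side $r'\in[r^2,r^4]$ in place of $\Omega_n$. It gives $|s(r')-s(r)|\le r^{-1/3}$ for large $r$. Summing along $r=2^{2^i}$ shows that $s(r)$ converges as $r\to\infty$. Its squared limit is a quadratic form $w^T\Sigma w$.

The blocks in Step 1 are independent and identically distributed. By Lemma 3.6 their fourth moments are $\tilde O(R^{4d})$. Since $\tilde O(R^{3d}/n)\to0$, Lyapunov's theorem and (5) show that $(V^\circ(P^f)-\mathbb EV^\circ(P^f))/\sqrt n$ converges to $\mathcal N(0,\Sigma)$.

*Step 3: fixing the number of points.* For $|m-n|\le n^{2/3}$, let $\zeta_m=V^\circ(X^f_{m+1})-V^\circ(X^f_m)$. By (2), $\mathbb E|\zeta_m|^2=\tilde O(1)$.

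For $m<m'$ in this range, condition on the positions $x,x'$ of the points numbered $m+1$ and $m'+1$. Except with probability $O(Rn^{-1/d})$, the balls $B(x,R)$ and $B(x',R)$ are disjoint and lie in $\Omega_n$. Each other point falls in these balls with probability $O(R^d/n)$. By Poisson approximation, we can couple $X^f_m\cap B(x,R)$ and $X^f_{m'}\cap B(x',R)$ with independent unit Poisson processes, with failure probability $O(R^d(\varepsilon+n^{-1/3}))$.

By Proposition 3.7, $\zeta_m$ and $\zeta_{m'}$ are then within $O(n^{-c})$ in $L^2$ of independent copies of $\Delta-\mu$, for some $c>0$. So $\mathbb E\,\zeta_m\cdot\zeta_{m'}=\tilde O(n^{-c})$. A sum of $O(\sqrt n)$ consecutive terms therefore has second moment $o(n)$. Since $N$ is independent of the sample, $V^\circ(X_N^f)-V^\circ(X_n^f)=o_P(\sqrt n)$. The limit theorem follows from the identity $V(X_n^f)-M(f)=V^\circ(X_n^f)-\mathbb EV^\circ(P^f)$.

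*Step 4: nondegeneracy.* Suppose $w^T\Sigma w=0$, and let $F_r=w\cdot V^\circ(P_1\cap[-r,r]^d)$. Uniformly for $x\in[-r/2,r/2]^d$, the cost $D_xF_r$ is within $o(1)$ in $L^2$ of a translate of $w\cdot(\Delta-\mu)$. Theorem 2.4(a) shows that the map $F\mapsto\mathbb ED^qF$ is continuous in $L^2$. Its term of order $q+1$ gives
$$\liminf_{r\to\infty}r^{-d}\operatorname{Var}F_r\ge\frac{\|\mathbb ED^q(w\cdot\Delta)\|^2}{(q+1)!}\qquad(q\ge1).$$
All these norms vanish, so $w\cdot\Delta=w\cdot\mu$ almost surely.

Now let $\delta\to0$, and put $r=\delta^{-2d}$, $n=r^d$ and $X=P_1\cap B_r$. Let $J$ be the event that $P_1$ has a point $y$ in $B_\delta$, so that $\mathbb P(J)\asymp\delta^d$. Suppose a scale $t$ differs by more than $\delta$ from all distances $|y-z|$, $z\in X$. Then $0$ is adjacent to $y$ at that scale and has the same other neighbours, so adding $0$ is a homotopy equivalence.

On $J$ and the good event, the pairs $(s,u)$ with $D_0\beta_k^{s,u}(X)\ne0$ therefore have $|\nu_F|$-measure $\tilde O(\delta)$. By Lemma 3.6 and Proposition 3.7,
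$$\mathbb E[\,|\Delta|\,;J\,]=\tilde O(\delta^{d+1}+1/r)=o(\mathbb P(J)).$$
This forces $w\cdot\mu=0$. ∎

### 3.4 Power results

We can now state the first main result.

**Theorem 3.10 (detection threshold of persistent entropy).** *Let $d\in\{2,3\}$ and $k\ge0$. Let $g\ne0$ be Lipschitz on $\Omega$ with $\int g=0$, and let $f_n=1+\varepsilon_ng$ with $0\le\varepsilon_n\to0$. There is a constant $\sigma>0$, depending only on $d$, $k$ and the field, and there are numbers $e_n=\log n+O(1)$, independent of $g$ and $\varepsilon_n$, such that the following holds.*

*(a) If $n^{1/4}\varepsilon_n\to\tau<\infty$, then, in distribution,*
$$\sqrt n\,\big(E(X_n^{f_n})-e_n\big)\longrightarrow\mathcal N\Big(-\frac{\tau^2\|g\|_2^2}{2d^2},\ \sigma^2\Big).$$

*(b) If $n^{1/4}\varepsilon_n\to\infty$, then $\sqrt n\,(E(X_n^{f_n})-e_n)\to-\infty$ in probability.*

*Proof.* We have $E=\log n+\psi(V/n)$, where $\psi(l,s)=\log l-s/l$. Put $e_n=\log n+\psi(M(1)/n)$. Write $a=(l,s)$, where $l>0$, and let $w=\nabla\psi(a)=(1/l+s/l^2,\,-1/l)$. Direct computation gives
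$$w\cdot a=1,\qquad w\cdot Ga=0,\qquad w\cdot G^2a=-1/d^2.$$
Since $\mu=a+Ga$, we get $w\cdot\mu=1$ and $w\cdot G\mu=-1/d^2$. In particular, $\sigma^2=w^T\Sigma w$ is positive. By Propositions 3.8 and 3.9, $V(X_n^{f_n})/n\to a$ in probability. The mean value theorem gives
$$E(X_n^{f_n})-e_n=(w+o_P(1))\cdot\Big(\frac{V(X_n^{f_n})-M(f_n)}n+\frac{M(f_n)-M(1)}n\Big).$$
Since $d\le3$, we have $\tilde O(\varepsilon_nn^{-1/d})=o(\varepsilon_n^2+n^{-1/2})$. Part (a) now follows from Propositions 3.8 and 3.9.

In (b), the first fraction is $o_P(\varepsilon_n^2)$. Use the limit theorem for those $n$ with $\varepsilon_n\le n^{-1/8}$, and the bound $\tilde O(\sqrt n)$ for the others. Hence $(E(X_n^{f_n})-e_n)/\varepsilon_n^2\to-\|g\|_2^2/(2d^2)$ in probability. ∎

Let $\Phi$ be the standard normal distribution function. The next statement follows by applying the theorem both to $f_n$ and to the uniform density.

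**Corollary 3.11.** *Under the assumptions of Theorem 3.10, reject uniformity when $E$ is below its $\alpha$-quantile under the uniform law. If $n^{1/4}\varepsilon_n\to\tau\in[0,\infty]$, the power of this test tends to*
$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{\tau^2\|g\|_2^2}{2d^2\sigma}\Big).$$
*The probability that a cloud drawn from $f_n$ has smaller persistent entropy than an independent uniform cloud tends to $\Phi\big(\tau^2\|g\|_2^2/(2\sqrt2\,d^2\sigma)\big)$.*

The last probability is the quantity estimated by the Mann–Whitney statistic used in [1].

## 4 Summary functions and discretized barcodes

It is natural to hope that a function of the barcode detects smaller perturbations than a single number. We show that, at finite resolution, the rate cannot be improved.

### 4.1 Discretized barcodes

Fix an integer $k\ge0$ and a finite set $\Gamma\subset(0,\infty)$. The grid $\Gamma$ may be as fine and as long as we wish, but it does not depend on $n$. Recall that our samples are multiplied by $n^{1/d}$, so $\Gamma$ is measured in units of the typical distance between neighbouring points.

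**Definition 4.1 (discretized barcodes).** For $\theta\in[1,2]$, round every endpoint in $A_0(X),\dots,A_k(X)$ up to the next element of $\theta\Gamma\cup\{\infty\}$, and discard the empty intervals. By inclusion–exclusion, the result carries the same information as the table
$$W^\theta(X)=\big(\beta_j^{s,u}(X)\big)_{j\le k,\ s\le u,\ s,u\in\theta\Gamma}.$$

We draw $\theta$ uniformly from $[1,2]$, independently of the data, and reveal it to the test. This keeps the grid from sitting exactly at a percolation threshold, where Lemma 3.4 gives no control.

**Definition 4.2 (balanced perturbations).** Let $f_0$ be a positive Lipschitz density on $\Omega$. A density $f$ is *balanced* with respect to $f_0$ if $\int_{\{f_0>\lambda\}}(f-f_0)=0$ for every $\lambda$.

In that case $\int(f-f_0)\,\varphi(f_0)=0$ for every bounded Borel function $\varphi$. When $f_0=1$, every density is balanced. Put
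$$\omega_n=n^{-1/d}\log n\quad\text{if }f_0=1,\qquad\omega_n=n^{-1/(2d)}\quad\text{otherwise}.$$

### 4.2 Preliminary lemmas

Let $f=f_n$ be balanced, with $\varepsilon=\|f-f_0\|_\infty\to0$. Write $X_m=X_m^{f_0}$ and $X'_m=X_m^f$. We couple the $i$-th points of the two samples maximally, independently over $i$. Note that the two samples of size $n$ may differ in a number of points of order $n\varepsilon$, which can be far larger than $\sqrt n$.

**Lemma 4.3.** *Fix $U\ge1$ and $j\ge0$. Uniformly over rank functionals of degree $j$ with scales at most $U$,*
$$\int_1^2\mathbb E\big|\rho^\theta(X_n)-\rho^\theta(X'_n)\big|\,d\theta\le Cn\varepsilon(\varepsilon+\omega_n)+o(\sqrt n).$$

*Proof. Step 1: Poisson means.* Let $h_t=f_0+t(f-f_0)$. By Theorem 2.4(d) and the balance condition,
$$\mathbb E\rho^\theta(P^f)-\mathbb E\rho^\theta(P^{f_0})=n\int_0^1\!\!\int_\Omega(f-f_0)(x)\Big[\mathbb ED_{n^{1/d}x}\rho^\theta(P^{h_t})-\mu_{\rho^\theta}(f_0(x))\Big]dx\,dt.\tag{6}$$
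Fix $x$, and put $y=n^{1/d}x$ and $\lambda=f_0(x)$. Let $R=\operatorname{dist}(y,\partial\Omega_n)$ if $f_0=1$. Otherwise let $R$ be the minimum of this distance and $n^{1/(2d)}$. On $B(y,R)$, the intensity of $P^{h_t}$ lies between $\lambda_\pm=\lambda\pm\varepsilon'$, where $\varepsilon'=C(\varepsilon+\omega_n)$.

Suppose $R\ge16U$, and couple $P_{\lambda_-}\subset P^{h_t}\subset P_{\lambda_+}$ on this ball. By Lemma 3.3(a) and Theorem 2.4(c), the event that $P_{\lambda_-}$ and $P_{\lambda_+}$ differ on $\bar B(y,2U)$ contributes $O(\varepsilon')$ to each mean cost. Lemma 3.3(c) therefore gives
$$\mu_{\rho^\theta}(\lambda_+)-\gamma_{\rho^\theta}(\lambda_+,R)-C\varepsilon'\le\mathbb ED_y\rho^\theta(P^{h_t})\le\mu_{\rho^\theta}(\lambda_-)+\gamma_{\rho^\theta}(\lambda_-,R)+C\varepsilon'.$$
The same bounds hold with $P_\lambda\cap B(y,R')$ in place of $P^{h_t}$, for any $R'\ge R$. Hence they hold for $\mu_{\rho^\theta}(\lambda)$. So the absolute value of the bracket in (6) is at most
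$$\mu_{\rho^\theta}(\lambda_-)-\mu_{\rho^\theta}(\lambda_+)+\gamma_{\rho^\theta}(\lambda_-,R)+\gamma_{\rho^\theta}(\lambda_+,R)+2C\varepsilon'.$$

We integrate this over $\theta$. The gaps contribute $O(1/R)$ by Lemma 3.4. By scaling,
$$\int_1^2\mu_{\rho^\theta}(\lambda)\,d\theta=\lambda^{-1/d}\int_{\lambda^{1/d}}^{2\lambda^{1/d}}\mu_\rho(r^d)\,dr.$$
This is locally Lipschitz in $\lambda$, because $\mu_\rho$ is locally bounded. So the first two terms together contribute $O(\varepsilon')$.

For $R<16U$ the bracket is bounded. Finally, $\int_\Omega\min(1,1/R)\,dx=O(\omega_n)$. Thus the integral over $\theta$ of the absolute value of (6) is at most $Cn\varepsilon(\varepsilon+\omega_n)$.

*Step 2: increments.* Put $H_m=\rho^\theta(X_m)-\rho^\theta(X'_m)$ and
$$b_n(\theta)=\sup_{|m-n|\le n^{2/3}}\mathbb E|H_{m+1}-H_m|^2.$$
We claim that $\int_1^2b_n\,d\theta\to0$. Fix $R\ge16U$. With probability tending to $1$, the two new points coincide at some $y=n^{1/d}x$, the ball $B(y,R)$ lies in $\Omega_n$, and $X_m$ and $X'_m$ agree on it. Given $x$, the restriction of $X_m$ to this ball is within $o(1)$ in total variation of a Poisson process of intensity $f_0(x)$.

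On this event, Lemma 3.3(c) bounds $|H_{m+1}-H_m|$ by the difference of the free and wired costs, which is an integer. Therefore
$$\mathbb P(H_{m+1}\ne H_m)\le\int_\Omega\gamma_{\rho^\theta}(f_0(x),R)f_0(x)\,dx+o(1),$$
uniformly in $m$ and $\theta$. The increments have bounded fourth moments by Lemma 3.3(a). The Cauchy–Schwarz inequality and Lemma 3.4 give $\limsup_n\int_1^2b_n\,d\theta\le CR^{-1/2}$. Letting $R\to\infty$ proves the claim.

*Step 3.* The Efron–Stein inequality gives $\operatorname{Var}H_n\le nb_n$. Also $|\mathbb EH_N-\mathbb EH_n|\le\sqrt{nb_n}+o(1)$, since $|N-n|>n^{2/3}$ has superpolynomially small probability and $H_m$ grows polynomially in $m$. Up to sign, $\mathbb EH_N$ is the quantity in (6). Hence
$$\mathbb E|H_n|\le|\mathbb EH_N|+2\sqrt{nb_n}+o(1),$$
and integrating over $\theta$ concludes the proof. ∎

Closeness of two integer tables does not by itself imply closeness of their laws in total variation. The next lemma supplies the missing smoothness.

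**Lemma 4.4.** *Fix $\theta$. There is a subgroup $\Lambda$ of the group of integer tables with the following properties. For each $n$, the tables $W^\theta(X_n)$ and $W^\theta(X'_n)$ lie almost surely in one fixed coset of $\Lambda$. Moreover, if $W$ is either of them, then*
$$\mathrm{TV}(W,W+z)\le C|z|/\sqrt n+o(1)\qquad\text{uniformly for }z\in\Lambda.$$

*Proof.* Let $\overline W$ be the table for unreduced homology, which differs from $W^\theta$ by a constant. It is additive over sets at mutual distance greater than $t=\max\theta\Gamma$. For a finite set $K$ with no pairwise distance in $\theta\Gamma$, put
$$z(K)=\overline W(K)-|K|\,\overline W(\text{point}).$$
Let $\Lambda$ be the group generated by all these vectors. The statement on cosets is immediate.

The group $\Lambda$ is generated by finitely many nonzero vectors $z(K_i)$. Expressing a basis of $\Lambda$ in these generators, we can write any $z\in\Lambda$ as $\sum c_iz(K_i)$ with integers $|c_i|\le C|z|$. By the triangle inequality, it suffices to treat multiples of one generator $z(K)$.

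Choose at least $cn$ disjoint cubes of a large fixed side in $\Omega_n$. Consider the cubes that contain exactly $|K|$ sample points, all farther than $t$ from the boundary of the cube.

- Such a cube has *type 1* if its points are a small perturbation of a centred copy of $K$, small enough to have the same table.
- It has *type 0* if its points are at mutual distances greater than $t$.

Each cube has each type with probability bounded below. Changing one sample point changes the number of typed cubes by at most $2$, so this number has variance $O(n)$. It is therefore at least $c'n$ with probability $1-o(1)$.

Condition on the set of typed cubes and on all points outside them. The contents of these cubes are then independent, and $W$ is a constant plus $Y\,z(K)$, where $Y$ counts the cubes of type 1. The variable $Y$ is a sum of at least $c'n$ independent Bernoulli variables with parameters bounded away from $0$ and $1$. Its law is unimodal, with largest atom $O(n^{-1/2})$. So $\mathrm{TV}(Y,Y+i)\le C|i|/\sqrt n$ for every integer $i$. ∎

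### 4.3 Impossibility results

We come to the second main result.

**Theorem 4.5 (barrier for discretized barcodes).** *Let $d\ge2$, and fix $k$ and a finite grid $\Gamma$. Let $f_0$ be a positive Lipschitz density on $\Omega$, let $f_n$ be balanced with respect to $f_0$, and put $\varepsilon_n=\|f_n-f_0\|_\infty$. If $\sqrt n\,\varepsilon_n(\varepsilon_n+\omega_n)\to0$, then*
$$\int_1^2\mathrm{TV}\big(W^\theta(X_n^{f_0}),\,W^\theta(X_n^{f_n})\big)\,d\theta\longrightarrow0.$$
*Consequently, for every sequence of tests based on $\theta$ and the discretized barcodes, the difference between power and level tends to $0$.*

*Proof.* Write $W=W^\theta(X_n)$ and $W'=W^\theta(X'_n)$. Lemmas 3.2 and 4.3 give $\int_1^2\mathbb E|W-W'|\,d\theta=o(\sqrt n)$. So every subsequence has a further subsequence along which $\mathbb E|W-W'|=o(\sqrt n)$ for almost every $\theta$. By dominated convergence, it suffices to show that $\mathrm{TV}(W,W')\to0$ along it, for each such $\theta$.

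Fix $\delta>0$ and a basis of $\Lambda$. Let $Z\in\Lambda$ be independent of the samples, with independent coordinates uniform on $\{1,\dots,\lceil\delta\sqrt n\rceil\}$. By Lemma 4.4, both $\mathrm{TV}(W,W+Z)$ and $\mathrm{TV}(W',W'+Z)$ are at most $C\delta+o(1)$. Since $W-W'\in\Lambda$, conditioning on $(W,W')$ gives
$$\mathrm{TV}(W+Z,W'+Z)\le\frac{C\,\mathbb E|W-W'|}{\delta\sqrt n}\longrightarrow0.$$
Thus $\limsup\mathrm{TV}(W,W')\le2C\delta$, and $\delta$ is arbitrary. The integral in the statement is the total variation distance between the two laws of the pair formed by $\theta$ and the table. It therefore bounds the difference between power and level. ∎

Substituting the values of $\omega_n$ gives the following.

**Corollary 4.6.** *The conclusion of Theorem 4.5 holds in each of these cases.*

*(a) $d\in\{2,3\}$, $f_0=1$, and $f_n$ are arbitrary densities with $\varepsilon_n=o(n^{-1/4})$.*

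*(b) $d=2$, $f_0$ is positive and Lipschitz, $f_n$ are balanced, and $\varepsilon_n=o(n^{-1/4})$.*

*(c) $d\ge2$, $f_0$ is positive and Lipschitz, $f_n$ are balanced, and $\varepsilon_n=o(n^{-1/2+1/(2d)})$.*

The corollary applies to Betti curves, landscapes, silhouettes, persistence images and the entropy summary functions of [1], alone or combined, when they are computed from the discretized barcodes. It also applies to any fixed number of independent clouds, since total variation is subadditive on products.

There is also a version with no rounding and no random dilation, in which total variation is replaced by an $L^1$ distance.

**Corollary 4.7.** *Under the assumptions of Theorem 4.5, the two samples can be coupled so that, for every fixed $U$ and $j$,*
$$\mathbb E\int_0^U\big|\beta_j^{s,s}(X_n)-\beta_j^{s,s}(X'_n)\big|\,ds+\mathbb E\iint_{0\le s\le u\le U}\big|\beta_j^{s,u}(X_n)-\beta_j^{s,u}(X'_n)\big|\,ds\,du=o(\sqrt n).$$

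*Proof.* For each $\theta\in[1,2]$, each integral is at most $4$ times the same integral with the integrand evaluated at $(\theta s,\theta u)$. Average over $\theta$, and use Lemmas 3.2 and 4.3. ∎

Let us summarize the situation for $f=1+\varepsilon g$, with $g$ Lipschitz and $d\in\{2,3\}$. The first row below is elementary: the mean of $g$ over the original sample moves by $\varepsilon\|g\|_2^2$ and fluctuates on the scale $n^{-1/2}$.

| Data given to the test | Smallest detectable $\varepsilon$ | Sample size needed |
|---|---|---|
| The points | order $n^{-1/2}$ | order $\varepsilon^{-2}$ |
| Persistent entropy in one degree | order $n^{-1/4}$ | order $\varepsilon^{-4}$ |
| Discretized barcodes in degrees $0,\dots,k$ | at least order $n^{-1/4}$ | at least order $\varepsilon^{-4}$ |

## 5 Conclusions and future work

For testing uniformity on a convex body in dimensions two and three, we have computed the asymptotic power of persistent entropy against Lipschitz perturbations. We have also shown that no test based on randomly dilated, discretized barcodes has a better rate. In this problem, richer summaries at finite resolution can improve on persistent entropy only by a constant factor in the sample size.

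Three limitations should be kept in mind. First, Theorem 4.5 concerns a fixed finite grid and averages over its dilation, whereas Theorem 3.10 uses the exact persistent entropy. We make no claim about arbitrary tests based on exact barcodes, or on grids refined at a polynomial rate. Second, for $d\ge4$ our error term $\tilde O(\varepsilon n^{-1/d})$ is no longer negligible at $\varepsilon=n^{-1/4}$, and we have not determined the threshold there. Third, we have not computed $\sigma$, although the test of Corollary 3.11 can be calibrated by simulation. It would be interesting to find which degree, or which weighting of the intervals, gives the best constant.
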